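\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}

\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{The Hybrid $k$-Deck Problem with Arbitrary Deletions: Reconstruction from a Small Deck and One Long Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid $k$-deck problem of Gabrys and Milenkovic asks for the smallest $k$ such that every binary sequence of length $n$ is determined by the multiset of its subsequences of length $k$ together with one subsequence of length $n-t$. They showed that $k=t+1$ suffices if only zeros are deleted. When both symbols may be deleted and $t\geq2$, the best bound we know of is $O(\sqrt n)$, which makes no use of the long subsequence. We prove that $k=O(t^2\log^2 n)$ suffices for every sequence and every choice of $t$ deletions. Equivalently, two distinct sequences with the same $k$-deck are at edit distance $\Omega(\sqrt k/\log n)$. The bound extends to insertions, substitutions and all finite alphabets. For two arbitrary deletions we solve the problem exactly: the answer is $k=4$ for all $n\geq7$. Both proofs use statistics of the deck that are nonlinear in the symbols of the sequence.
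\end{abstract}

\section{Introduction}

The multiset of the $\binom nk$ subsequences of length $k$ of a sequence $\bfx\in\{0,1\}^n$ is called its $k$-deck. Kalashnik~\cite{Kal} asked how large $k$ must be for the deck to identify $\bfx$. Following the work of Manvel \emph{et al.}~\cite{MMSSS} and Scott~\cite{Scott}, the best published bounds are $O(\sqrt n)$, due to Krasikov and Roditty~\cite{KR}, and $\exp(\Omega(\sqrt{\log n}))$, due to Dud\'ik and Schulman~\cite{DS}. A recent account, with better bounds for several restricted classes of sequences, is given in~\cite{AAH}.

A nanopore sequencer returns a few long, accurate reads and many short ones. To model this, Gabrys and Milenkovic~\cite{GM} supplied the decoder with a \emph{trace}, a subsequence of length $n-t$, in addition to the deck. They proved that the $(t+1)$-deck is then enough, provided that all deleted symbols are zeros. Their proof depends on this assumption: the ones survive, and serve as landmarks from which the missing zeros are located. An actual read may lose any symbol. It is therefore natural to ask whether a long trace still makes a small deck sufficient when there are no landmarks.

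For one deletion it does, since the $2$-deck determines the Varshamov--Tenengolts checksum~\cite{Lev,GM}. For more errors, the known results cover special pairs of sequences. Distinct sequences at Hamming distance less than $2k$ have different $k$-decks~\cite{KR,KMMP}. The power sums $\sum_i i^jx_i$ with $j<k$ are functions of the $k$-deck, and $O(t)$ of them separate two sequences with a common trace if the ones are sufficiently far apart~\cite{SB19,SB21}, or if the pair has a certain block structure~\cite{GSZ}. This fails in general: Grigorescu, Sudan and Zhu constructed distinct sequences that share a subsequence of length $n-2$ and whose first $\Omega(\log n)$ power sums agree~\cite[Thms.~2 and~7]{GSZ}. Deletion codes~\cite{SRB,SB19} and trace reconstruction at bounded edit distance~\cite{SB21} avoid the difficulty by counting \emph{substrings}, but substring counts are not known to be determined by a small deck. To our knowledge, no bound better than $O(\sqrt n)$ has appeared for the hybrid problem with arbitrary deletions, even for $t=2$.

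Let $g(n,t)$ be the smallest $k$ for which the $k$-deck and an arbitrary subsequence of length $n-t$ always determine $\bfx$. Our main result is that
$$g(n,t)=O(t^2\log^2n)$$
for all $1\leq t<n$, with an absolute implied constant. A deck of polylogarithmic order thus corrects polylogarithmically many errors in any sequence, and the bound improves on $O(\sqrt n)$ whenever $t=o(n^{1/4}/\log n)$. We also show that $g(n,2)=4$ for $n\geq7$. We do not know whether $g(n,t)$ is bounded in $n$ for fixed $t\geq3$, or whether the factor $t^2$ can be replaced by $t$. Our results concern uniqueness, and we make no claim about efficient decoding.

The paper has two further sections. Section~\ref{sec:two} states the problem and settles the case of two deletions. Section~\ref{sec:general} proves the general bound and extends it to other edit errors, larger alphabets and random short traces.

\section{Problem Statement and Two-Deletion Analysis}\label{sec:two}

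Throughout, $n\geq2$, $[n]=\{1,\ldots,n\}$, and logarithms are to base two unless another base is shown. Intervals consist of integers unless they are called real. We say that a function \emph{keeps its sign} on a set if it is nonnegative on the whole set or nonpositive on the whole set.

Let $\binom{\bfx}{\bfu}$ be the number of occurrences of $\bfu$ as a subsequence of $\bfx$. For sequences of length $n$, we write $\bfx\sim_k\bfy$ if $\binom{\bfx}{\bfu}=\binom{\bfy}{\bfu}$ for all $\bfu$ of length at most $k$. For $k\leq n$ this is the same as equality of the $k$-decks, because a deck determines all smaller ones. Thus $g(n,t)$ is the least $k$ such that any $\bfx,\bfy\in\{0,1\}^n$ that satisfy $\bfx\sim_k\bfy$ and share a subsequence of length $n-t$ are equal.

\begin{example}\label{ex:seven}
The sequences $\bfx=0110001$ and $\bfy=1000110$ share the subsequence $10001$. In each of them, the words $000,001,\ldots,111$ occur $4,6,6,3,6,6,3,1$ times, respectively. Appending a common suffix shows that $g(n,2)\geq4$ for $n\geq7$. In particular, the bound $t+1$ of~\cite{GM} does not extend to arbitrary deletions.
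\end{example}

For the matching upper bound we use the walk $h_{\bfx}(s)=\sum_{i=1}^s(2x_i-1)$, where $0\leq s\leq n$.

\begin{claim}\label{cl:cubic}
If $\bfx\sim_4\bfy$, then $h_{\bfx}(n)=h_{\bfy}(n)$, and every polynomial $F$ of total degree at most three satisfies
$$\sum_{s=0}^nF(s,h_{\bfx}(s))=\sum_{s=0}^nF(s,h_{\bfy}(s)).$$
\end{claim}
\begin{IEEEproof}
The two sequences have the same weight, so the terms with $s=n$ agree. Let the prefix $x_1\cdots x_s$ have $n_0$ zeros and $n_1$ ones. Then $F(s,h_{\bfx}(s))$ is a fixed linear combination of the products $\binom{n_0}{i}\binom{n_1}{j}$ with $i+j\leq3$. Such a product counts the subsequences of the prefix that have $i$ zeros and $j$ ones. The claim follows from
$\sum_{s=0}^{n-1}\binom{x_1\cdots x_s}{\bfu}=\binom{\bfx}{\bfu0}+\binom{\bfx}{\bfu1}$.
\end{IEEEproof}

\begin{theorem}\label{th:two}
For $n\geq7$, one has $g(n,2)=4$.
\end{theorem}
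\begin{IEEEproof}
Let $\bfx\sim_4\bfy$. Suppose that deleting positions $p_1<p_2$ from $\bfx$ and positions $q_1<q_2$ from $\bfy$ gives the same sequence $\bfz$. By Example~\ref{ex:seven}, it suffices to show that $\Delta=h_{\bfx}-h_{\bfy}$ is identically zero. Note that $\Delta$ takes even values.

We first dispose of the cases that power sums can handle, by counting sign changes as in~\cite{SRB,GSZ}. Let $\alpha(s)=|\{i:p_i\leq s\}|$ and $\beta(s)=|\{i:q_i\leq s\}|$. The range $[0,n]$ splits into at most five maximal intervals on which $\alpha$ and $\beta$ are constant, and on each of them
$$\Delta(s)=\text{const}+h_{\bfz}(s-\alpha)-h_{\bfz}(s-\beta).$$
On the first and the last interval, $\Delta=0$. If $|\alpha-\beta|\leq1$ on an interval, the values of $\Delta$ there differ by at most two, so $\Delta$ keeps its sign. If $|\alpha-\beta|=2$ and the two symbols deleted so far are equal, the constant is $\pm2$, and $\Delta$ again keeps its sign. Suppose that $\Delta$ keeps its sign on every interval. Then some polynomial $P$ of degree at most two has $P(s)\Delta(s)>0$ whenever $\Delta(s)\neq0$. Claim~\ref{cl:cubic} gives $\sum_sP(s)\Delta(s)=0$, and so $\Delta=0$.

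After exchanging $\bfx$ and $\bfy$ if needed, we are left with the case $p_2<q_1$ and $x_{p_1}\neq x_{p_2}$. Comparing weights gives $y_{q_1}\neq y_{q_2}$. In this case
\begin{equation}\label{eq:shift2}
h_{\bfx}(s)=h_{\bfy}(s-2),\qquad p_2\leq s\leq q_1+1.
\end{equation}
Put $\Lambda(s)=\sum_{i\leq s}\Delta(i)$. By~\eqref{eq:shift2}, the odd integer
\begin{equation}\label{eq:mu}
2\mu=\Lambda(s)+h_{\bfy}(s)+h_{\bfy}(s-1)
\end{equation}
is the same for all $s\in[p_2-1,q_1+1]$. The polynomial $Q(h)=(h-\mu)^2-\frac14$ is nonnegative on the integers. Define
$$\Xi(s)=\sum_{i=0}^s\big(Q(h_{\bfx}(i))-Q(h_{\bfy}(i))\big).$$
Claim~\ref{cl:cubic} yields $\Lambda(n)=\Xi(n)=\sum_{s=0}^n\Xi(s)=0$.

We next show that
\begin{equation}\label{eq:neg}
\Xi(s)\leq0,\qquad 0\leq s\leq q_1+1.
\end{equation}
Complementing both sequences does not change $\Xi$, so assume that $x_{p_1}=1$. For $p_1\leq s<p_2$ we then have $h_{\bfx}(s)=h_{\bfy}(s-1)+1$, that is, $\Delta(s)=2(1-y_s)$. Let the possibly empty block $y_{p_1}\cdots y_{p_2-2}$ contain $A$ ones and $B$ zeros, and put $H=h_{\bfy}(p_1-1)+A$. Then $h_{\bfy}(p_2-2)=H-B$ and $h_{\bfx}(p_2-1)=H-B+1$. Taking $s=p_2-1$ in~\eqref{eq:mu} gives
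$$2\mu=\Lambda(p_2-2)+h_{\bfx}(p_2-1)+h_{\bfy}(p_2-2)=2H+1,$$
so $Q(h)=(h-H)(h-H-1)$. Up to position $p_2-2$, the function $\Xi$ changes only at the zeros of the block. At the $j$-th of these, $h=h_{\bfy}(s)\leq H-j$, and the change is
$$Q(h+2)-Q(h)=4(h-H)+2\leq2-4j.$$
Hence $\Xi(s)\leq0$ for $s\leq p_2-2$, and $\Xi(p_2-2)\leq-2B^2$. For $s\in[p_2-1,q_1+1]$, equation~\eqref{eq:shift2} gives
\begin{align*}
&\Xi(s)+Q(h_{\bfy}(s))+Q(h_{\bfy}(s-1))\\
&\quad=\Xi(p_2-2)+Q(H-B+1)+Q(H-B)\\
&\quad\leq-2B^2+B(B-1)+B(B+1)=0.
\end{align*}
Since $Q\geq0$ on the integers, this proves~\eqref{eq:neg}.

Now let $\bfx'$ be the reverse of $\bfy$ and let $\bfy'$ be the reverse of $\bfx$. This pair falls under the same case, with $p_2'=n+1-q_1$ and $q_1'=n+1-p_2$. With $h_*=h_{\bfx}(n)$, its walks are $h_*-h_{\bfy}(n-s)$ and $h_*-h_{\bfx}(n-s)$. As $\Lambda(n)=0$, we have $\Lambda'(s)=-\Lambda(n-1-s)$. Evaluating~\eqref{eq:mu} for the new pair at $s=n-p_2$ and using~\eqref{eq:shift2}, we get
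\begin{align*}
2\mu'&=2h_*-\Lambda(p_2-1)-h_{\bfx}(p_2)-h_{\bfx}(p_2+1)\\
&=2h_*-2\mu.
\end{align*}
Together with $\Xi(n)=0$, this gives $\Xi'(s)=\Xi(n-1-s)$. Applying~\eqref{eq:neg} to the new pair shows that $\Xi\leq0$ on $[p_2-1,n-1]$ as well.

Thus $\Xi$ is nonpositive everywhere and has sum zero, so it vanishes. It follows that $\Delta(s)\,(h_{\bfx}(s)+h_{\bfy}(s)-2\mu)=0$ for all $s$. The second factor is odd, and therefore $\Delta=0$.
\end{IEEEproof}

The proof uses only six numbers from the deck: the weight, the sums $\sum_ss^jh_{\bfx}(s)$ for $j=0,1,2$, and the sums $\sum_ss^jh_{\bfx}(s)^2$ for $j=0,1$. By the construction in~\cite{GSZ}, no fixed number of power sums can replace the two quadratic ones.

\section{The General Reconstruction Problem}\label{sec:general}

The general bound has three ingredients. First, a divisibility argument shows that the deck determines weighted substring counts, not of $\bfx$, but of an accumulated version of $\bfx$. Second, we construct a polynomial weight that concentrates on a single interval between two errors. Third, on that interval the two accumulated sequences are shifts of one another up to a periodic correction, and the integrality of the counts forces them to agree.

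We begin with the intervals. Call $\bfx,\bfy\in\{0,1\}^n$ \emph{$(m,\delta)$-aligned} if $[n]$ has a partition into at most $m$ intervals with the following property. For each interval $[a,b]$ there is an integer $c$ with $|c|\leq\delta$ such that
\begin{equation}\label{eq:align}
i-c\in[n]\ \text{ and }\ x_i=y_{i-c}\quad\text{for all }a<i\leq b.
\end{equation}
No condition is placed on the first position of an interval.

\begin{claim}\label{cl:align}
If $\bfx$ and $\bfy$ share a subsequence of length $n-t$, then they are $(2t+1,t)$-aligned.
\end{claim}
\begin{IEEEproof}
The subsequence matches $n-t$ positions $i$ of $\bfx$ to positions $\pi(i)$ of $\bfy$, where $\pi$ is increasing and $|i-\pi(i)|\leq t$. Start a new interval at position $1$, at each unmatched position of $\bfx$, and at each matched $i$ for which $\pi(i)-1$ is an unmatched position of $\bfy$. This gives at most $2t+1$ intervals. In each of them, all positions after the first are matched, and $i-\pi(i)$ is constant on these positions.
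\end{IEEEproof}

Let $L$ be a power of two. The \emph{accumulated sequence} $X$ of $\bfx$ is given by $X_i=0$ for $i\leq0$ and
$$X_i=X_{i-L}\oplus x_i,\qquad i\in[n],$$
where $\oplus$ is addition modulo two. The sequence $Y$ is obtained from $\bfy$ in the same way. For any sequence $Z$, we write $Z[i]=(Z_{i-L},\ldots,Z_i)$ for its \emph{window} at $i$, which has length $L+1$. The \emph{state} of $\bfx$ at $i\in[n]$ is
$$\sigma_{\bfx}(i)=(i\bmod 2L,\ X[i]).$$

\begin{example}
For $L=2$ and $\bfx=0110001$, we have $X_1\cdots X_7=0111110$ and $\sigma_{\bfx}(7)=(3,(1,1,0))$. The first and last entries of this window add up to $x_7=1$.
\end{example}

For a real function $\phi$ on the set of states and $s\in[n]$, let
$$D_\phi(s)=\sum_{i=1}^s\big(\phi(\sigma_{\bfx}(i))-\phi(\sigma_{\bfy}(i))\big).$$
The next lemma combines two known ideas. One is that subsequence counts control the image of a word in a finite $p$-group~\cite{Eil}. We apply it to parities of ones in residue classes, which Robson used to separate words~\cite{Rob96}. The other is that a small integer divisible by a large prime power must vanish. Boyd~\cite{Boyd} used this for polynomials with a multiple root at one, and Chase~\cite{Chase} applied a root bound of this type to decks.

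\begin{lemma}\label{lem:arith}
Let $r\geq0$ be an integer. Suppose that $\bfx\sim_k\bfy$ with $k\geq5L(r+2)\log n$. Then
$$\sum_{s=1}^nR(s)D_\phi(s)=0$$
for every $\phi$ and every polynomial $R$ of degree at most $r$.
\end{lemma}
\begin{IEEEproof}
The sum $\sum_{s=i}^nR(s)$ is a polynomial in $i$ of degree at most $r+1$. It therefore suffices to show that
$$\Gamma_j=\sum_{i=1}^n\binom{n-i}{j}\big(\phi(\sigma_{\bfx}(i))-\phi(\sigma_{\bfy}(i))\big)$$
vanishes for $0\leq j\leq r+1$.

The entries $X_{i-L},\ldots,X_{i-1}$ are the parities of the numbers of ones of $x_1\cdots x_{i-1}$ in the $L$ residue classes modulo $L$. A state is thus specified by these parities, the symbol $x_i$ and the residue of $i$ modulo $2L$. By Fourier expansion in the parities, we may assume that
\begin{align*}
\phi(\sigma_{\bfx}(i))={}&\one[x_i=e]\cdot\one[i-1\equiv a\ (\mathrm{mod}\ 2L)]\\
&\cdot(-1)^{\sum_{\ell<i}\epsilon_\ell x_\ell},
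\end{align*}
where $e\in\{0,1\}$, $a\in\mathbb Z_{2L}$, and $\epsilon$ is a binary sequence of period $L$.

For $b\in\{0,1\}$, let $M_b$ be the matrix indexed by $\mathbb Z_{2L}$ whose $(\ell-1,\ell)$ entry is $(-1)^{b\epsilon_\ell}$ for each $\ell$, and whose other entries are zero. Then $\phi(\sigma_{\bfx}(i))$ is the $(0,a)$ entry of $\one[x_i=e]\,M_{x_1}\cdots M_{x_{i-1}}$. Put $N_b=M_b-\Id$ and $N_{\bfu}=N_{u_1}\cdots N_{u_{|\bfu|}}$. Expanding each factor as $\Id+N_b$ gives
\begin{align}
&\sum_{i=1}^n\binom{n-i}{j}\one[x_i=e]\,M_{x_1}\cdots M_{x_{i-1}}\notag\\
&\qquad=\sum_{\bfu}N_{\bfu}\sum_{|\bfv|=j}\binom{\bfx}{\bfu\,e\,\bfv}.\label{eq:expand}
\end{align}
Indeed, the index $i$ on the left is the position of the symbol $e$ in an occurrence of $\bfu\,e\,\bfv$. When we subtract from~\eqref{eq:expand} the same identity for $\bfy$, all terms with $|\bfu|<k-j$ cancel.

Modulo two, both $M_0$ and $M_1$ equal the cyclic shift matrix $S$. Since $2L$ is a power of two,
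$$(S-\Id)^{2L}\equiv S^{2L}-\Id=0\pmod 2.$$
Hence all entries of $N_{\bfu}$ are divisible by $2^{\lfloor|\bfu|/(2L)\rfloor}$, and the integer $\Gamma_j$ is divisible by $2^{\lfloor(k-r-1)/(2L)\rfloor}$. On the other hand, $|\Gamma_j|\leq2\binom{n}{j+1}\leq2n^{r+2}$. The assumption on $k$ implies
$$k-r-1\geq2L\big(2+(r+2)\log n\big),$$
so this power of two exceeds $2n^{r+2}$. Thus $\Gamma_j=0$.
\end{IEEEproof}

We turn to the weight $R$. The intervals between errors may have very different lengths, and the functions $D_\phi$ may vanish on the long ones. The following lemma adapts the weight to their support, with a degree that does not depend on the lengths.

\begin{lemma}\label{lem:local}
Let $[n]$ be partitioned into at most $m$ intervals, and let $E\subseteq[n]$ be nonempty. There exist an interval $I$ of the partition, a point $s_*\in E\cap I$, and a real polynomial $U$ of degree at most $32(m+1)$ such that
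\begin{enumerate}
\item $U(s_*)=1$, and $|U(s)|\leq3/4$ for all $s\in E\setminus I$;
\item $U$ is positive and log-concave on the real interval spanned by $I$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal B$ be the set of at most $m+1$ half-integers that bound the intervals, including $\frac12$ and $n+\frac12$. Start with $P_0(s)=\prod_{b\in\mathcal B}(s-b)^{32}$. In step $i\geq0$, choose $s_i\in E$ that maximizes $|P_i|$ on $E$, and a point $b_i\in\mathcal B$ nearest to $s_i$. Put
$$d_i=|s_i-b_i|,\qquad P_{i+1}(s)=P_i(s)/(s-b_i).$$
Stop if $|P_{i+1}(s)|\leq\frac32|P_{i+1}(s_i)|$ for all $s\in E$. If we do not stop, then
$$\frac{3|P_i(s_i)|}{2d_i}<|P_{i+1}(s_{i+1})|\leq\frac{|P_i(s_i)|}{|s_{i+1}-b_i|},$$
and so $d_{i+1}<\frac23d_i$. Since every $d_i$ is at least $\frac12$, the procedure terminates.

We show that no point of $\mathcal B$ is chosen $32$ times, so that all the $P_i$ are polynomials. Otherwise, consider the first step at which some $b$ is chosen for the $32$nd time. In at least $16$ of these $32$ steps the maximizer lies on the same side of $b$, and hence in the same interval. Let $i<j<h$ be the first, the second to last and the last of the latter steps. Then $j-i\geq14$, and
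$$\alpha=\log_{3/2}\frac{d_i}{d_j}\geq j-i,\qquad \beta=\log_{3/2}\frac{d_j}{d_h}\geq h-j\geq1.$$
The function $P_{h+1}$ is a polynomial whose roots all lie in $\mathcal B$. Thus $\psi=\log_{3/2}|P_{h+1}|$ is concave between consecutive points of $\mathcal B$. From $|P_h(s_j)|\leq|P_h(s_h)|$ we get $\psi(s_h)-\psi(s_j)\geq\beta$. As $s_j$ lies between $s_h$ and $s_i$, concavity gives
\begin{equation}\label{eq:concave}
\psi(s_j)-\psi(s_i)\geq\beta\,\frac{d_i-d_j}{d_j-d_h}\geq\beta\big((3/2)^\alpha-1\big).
\end{equation}
For the opposite estimate, every $b'\in\mathcal B$ has $|s_j-b'|\geq d_j$, so that
$$\frac{|s_i-b'|}{|s_j-b'|}\leq1+\frac{d_i-d_j}{d_j}=(3/2)^\alpha.$$
The polynomial $P_i$ is the product of $P_{h+1}$ and $h-i+1$ factors of the form $s-b'$. Since $|P_i(s_j)|\leq|P_i(s_i)|$, it follows that
\begin{align*}
\psi(s_j)-\psi(s_i)&\leq(h-i+1)\alpha\\
&\leq(\alpha+\beta+1)\alpha\leq\beta(\alpha+2)\alpha.
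\end{align*}
Comparing this with~\eqref{eq:concave} gives $(3/2)^\alpha\leq(\alpha+1)^2$, which is false for $\alpha\geq14$.

Now let $i$ be the final step, let $s_*=s_i$, and let $I$ be the interval that contains $s_*$. Put
$$u(s)=\frac{s-b_i}{s_*-b_i},\quad V(s)=\frac{P_{i+1}(s)}{P_{i+1}(s_*)},\quad U=\frac{(1+u)V}{2}.$$
On $E$, the stopping rule gives $|V|\leq3/2$, and the choice of $s_*$ gives $|uV|\leq1$. Since $b_i$ is a point of $\mathcal B$ nearest to $s_*$, every $s\in E\setminus I$ has $u(s)<0$ or $u(s)>2$. If $-1\leq u<0$, then $|U|\leq|V|/2\leq3/4$. If $u<-1$ or $u>2$, then $|U|\leq|1+1/u|/2\leq3/4$. Finally, $U(s_*)=1$, and the roots of $U$ are real and lie outside the real interval spanned by $I$. This gives the second property.
\end{IEEEproof}

We also need two standard consequences of the theorem of Fine and Wilf~\cite{FW}, which says that a word of length at least $e+e'$ with periods $e$ and $e'$ has period $\gcd(e,e')$. The first is due to Robson~\cite{Rob89}. Its use to obtain widely spaced patterns, whose counts keep their sign under a small shift, follows Sima and Bruck~\cite{SB21}. Given $p\geq1$, call a word \emph{repetitive} if it has a period smaller than $p$.

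\begin{claim}\label{cl:period}
(i) If two words of length at least $2p+1$ differ exactly in their last symbol, or exactly in their first symbol, then at most one of them is repetitive.

(ii) If two repetitive substrings of a sequence overlap in at least $2p$ positions, then they have the same least period.
\end{claim}
\begin{IEEEproof}
Suppose that $\bfv0$ and $\bfv1$ have periods $e,e'<p$. Then $\bfv$ has period $\gcd(e,e')$, so $0=v_{|\bfv|+1-e}=v_{|\bfv|+1-e'}=1$, which is absurd. Reversal gives the other case of (i). In (ii), let $e$ and $e'$ be the least periods. The overlap has period $\gcd(e,e')$ and contains a full period of each substring. Both substrings therefore have period $\gcd(e,e')$, and $e=e'$.
\end{IEEEproof}

We are ready for the main result. Let $C=40000$; we have not tried to optimize this constant.

\begin{theorem}\label{th:aligned}
Let $m,\delta\geq1$, and let $\bfx,\bfy\in\{0,1\}^n$ be $(m,\delta)$-aligned. If $\bfx\sim_k\bfy$ with $k\geq C\,m\,\delta\log^2n$, then $\bfx=\bfy$.
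\end{theorem}
\begin{IEEEproof}
Let $L$ be the power of two with $3\delta\leq L<6\delta$. From now on, $\phi$ ranges over $\{0,1\}$-valued functions of the state, so $D_\phi$ is integer-valued and $|D_\phi|\leq n$. Suppose that $\bfx\neq\bfy$, and let
$$E=\{s\in[n]:D_\phi(s)\neq0\text{ for some }\phi\}.$$
This set contains the first position at which $\bfx$ and $\bfy$ differ. Apply Lemma~\ref{lem:local} to $E$ and the partition of the alignment, obtaining $I=[a,b]$, $s_*$ and $U$. We will show that $D_\phi(s_*)=0$ for all $\phi$, which contradicts $s_*\in E$.

\emph{Step 1: The weight.}
Let $R=U^{2\lceil9\log n\rceil}$. Then $R\geq0$, $R(s_*)=1$, and $R\leq n^{-7}$ on $E\setminus I$. The degree $r$ of $R$ satisfies $r+2\leq1282\,m\log n$. Hence $5L(r+2)\log n\leq k$, and Lemma~\ref{lem:arith} applies. For $\nu=0,1,2,3$, put
$$I_\nu=\{s\in I:R(s)>n^{2\nu-7}\}.$$
These sets are nested and contain $s_*$. By log-concavity, each is an interval $[a_\nu,b_\nu]$. We claim that for $\nu\leq2$,
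\begin{equation}\label{eq:peel}
D_\phi\text{ keeps its sign on }I_\nu\ \Longrightarrow\ D_\phi=0\text{ on }I_{\nu+1}.
\end{equation}
Indeed, every $s\in[n]\setminus I_\nu$ has $R(s)\leq n^{2\nu-7}$ or $D_\phi(s)=0$. Lemma~\ref{lem:arith} then gives
$$\sum_{s\in I_\nu}R(s)|D_\phi(s)|=\Big|\sum_{s\notin I_\nu}R(s)D_\phi(s)\Big|\leq n^{2\nu-5}.$$
So $|D_\phi|<1$ on $I_{\nu+1}$, and~\eqref{eq:peel} follows by integrality.

It now suffices to prove that
\begin{equation}\label{eq:goal}
\sigma_{\bfx}(i)=\sigma_{\bfy}(i),\qquad a_2<i\leq b_2.
\end{equation}
If this holds, every $D_\phi$ is constant on $I_2$, and by~\eqref{eq:peel} it vanishes at $s_*$. Let $c$ be the shift of $I$ in~\eqref{eq:align}, taking $c=0$ if $a=b$.

\emph{Step 2: The case $c=0$.}
For a residue $\ell$ modulo $L$, the quantity $x_i\one[i\equiv\ell]$ is a function $\phi$ of the state. By~\eqref{eq:align}, $D_\phi$ is constant on $I$, and by~\eqref{eq:peel} the constant is zero. The prefixes of length $a$ thus have equal numbers of ones in each residue class, and $X_i=Y_i$ for $a-L<i\leq a$. By~\eqref{eq:align}, the equality continues up to $i=b$. This proves~\eqref{eq:goal}.

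\emph{Step 3: A periodic correction.}
Let $c\neq0$ and $p=|c|$, so that $1\leq p\leq L/3$. For $a-L<i\leq b$, put $K_i=X_i\oplus Y_{i-c}$. By~\eqref{eq:align}, $K_i=K_{i-L}$ for $a<i\leq b$, so $K$ extends to a sequence of period $L$ on $\mathbb Z$. There is a binary sequence $T$ of period $2L$ such that
$$T_i\oplus T_{i-c}=K_i,\qquad i\in\mathbb Z.$$
Indeed, this system is solvable if $K$ sums to zero modulo two on each coset of the subgroup generated by $c$ in $\mathbb Z_{2L}$. That subgroup is nontrivial, so it contains $L$, the unique element of order two. The terms $K_i$ and $K_{i+L}$ therefore cancel in pairs.

Let $\tilde X=X\oplus T$ and $\tilde Y=Y\oplus T$. Then $\tilde X_i=\tilde Y_{i-c}$ for $a-L<i\leq b$, and hence $\tilde X[i]=\tilde Y[i-c]$ for $a<i\leq b$. For $i\leq b$, define $Z_i=\tilde Y_i$ if $c>0$ and $Z_i=\tilde Y_{i+p}$ if $c<0$. For $a<i\leq b$ we obtain
\begin{equation}\label{eq:pair}
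(\tilde X[i],\tilde Y[i])=\begin{cases}(Z[i-p],Z[i]),&c>0,\\(Z[i],Z[i-p]),&c<0.\end{cases}
\end{equation}
Since $T$ has period $2L$, the windows $\tilde X[i]$ and $\tilde Y[i]$ are obtained by applying one and the same map to the states $\sigma_{\bfx}(i)$ and $\sigma_{\bfy}(i)$. For $\bfw\in\{0,1\}^{L+1}$, write $D_{\bfw}$ for $D_\phi$, where $\phi$ indicates that this map takes the value $\bfw$. By~\eqref{eq:pair}, for $s\in I$,
\begin{equation}\label{eq:count}
D_{\bfw}(s)=\text{const}-\operatorname{sgn}(c)\,A_{\bfw}(s),
\end{equation}
where $A_{\bfw}(s)=|\{i:s-p<i\leq s,\ Z[i]=\bfw\}|$. The constant is an integer. Consequently, $D_{\bfw}$ keeps its sign on any subset of $I$ on which the values of $A_{\bfw}$ differ by at most one.

\emph{Step 4: Non-repetitive windows.}
Two occurrences of a non-repetitive word $\bfw$ are at least $p$ apart, so $A_{\bfw}$ takes values in $\{0,1\}$. By~\eqref{eq:count} and~\eqref{eq:peel}, $D_{\bfw}=0$ on $I_1$. Taking differences, we find that for $a_1<i\leq b_1$,
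\begin{equation}\label{eq:both}
Z[i]\neq Z[i-p]\ \Longrightarrow\ \text{both are repetitive.}
\end{equation}
Suppose that $Z[i]=Z[i-p]$, where both $i$ and $i'=i\pm1$ lie in $(a_1,b_1]$. Then $Z[i']$ and $Z[i'-p]$ can differ only in one end symbol. By~\eqref{eq:both} and Claim~\ref{cl:period}(i), they are equal. Thus $Z[i]=Z[i-p]$ holds either for all $i\in(a_1,b_1]$ or for none.

\emph{Step 5: All windows.}
If the equality holds for all these $i$, which includes the case $a_1=b_1$, then every $A_{\bfw}$ is constant on $I_1$. Otherwise $a_1<b_1$, and by~\eqref{eq:both} the windows $Z[i]$ with
$$i\in(a_1-p,b_1-p]\cup(a_1,b_1]$$
are all repetitive. Consecutive indices in this set differ by at most $p$, so consecutive windows overlap in at least $L+1-p>2p$ positions. By Claim~\ref{cl:period}(ii), they all have the same least period $e<p$. Their union is the segment $Z_{a_1+1-p-L}\cdots Z_{b_1}$. Any two positions of the segment at distance $e$ lie in one of these windows, so the segment also has least period $e$.

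The $e$ cyclic shifts of its period block are then distinct. Hence two windows within the segment are equal exactly when their indices are congruent modulo $e$. All windows counted by $A_{\bfw}(s)$ with $s\in I_1$ lie within the segment. So on $I_1$, the function $A_{\bfw}$ either vanishes or counts the members of one residue class modulo $e$ among $p$ consecutive integers. In the latter case its values lie in $\{\lfloor p/e\rfloor,\lceil p/e\rceil\}$.

In all cases, every $D_{\bfw}$ keeps its sign on $I_1$, and by~\eqref{eq:peel} it vanishes on $I_2$. Taking differences gives $\tilde X[i]=\tilde Y[i]$ for $a_2<i\leq b_2$. Removing the common correction $T$ yields~\eqref{eq:goal}.
\end{IEEEproof}

Claim~\ref{cl:align} and Theorem~\ref{th:aligned} together give the bound announced in the introduction.

\begin{theorem}\label{th:main}
For all integers $1\leq t<n$, one has
$$g(n,t)\leq\big\lceil C\,t(2t+1)\log^2n\big\rceil.$$
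In particular, distinct binary sequences of length $n$ with the same $k$-deck are at edit distance $\Omega(\sqrt k/\log n)$.
\end{theorem}

Theorem~\ref{th:aligned} says more when the two sequences never drift far apart: for bounded $\delta$, its bound is linear in the number of errors. It also covers the other errors that occur in sequencing, and the four-letter alphabet.

\begin{corollary}\label{cor:edit}
Let $\bfx$ be a sequence of known length $n$ over any finite alphabet. Let $\bfz$ be obtained from $\bfx$ by at most $t$ insertions, deletions and substitutions, where $t\geq1$ is known. Then $\bfz$ and the $k$-deck of $\bfx$ determine $\bfx$ whenever
$$2C\,t(4t+1)\log^2n\leq k\leq n.$$
\end{corollary}
\begin{IEEEproof}
Suppose that $\bfy\neq\bfx$ is consistent with the same data. The two sequences are within $2t$ edits of each other, so they share a subsequence of length $n-2t$. Choose $i$ with $x_i\neq y_i$. Map the letter $x_i$ to one and all other letters to zero. The resulting binary sequences are distinct, have the same $k$-deck, and are $(4t+1,2t)$-aligned by Claim~\ref{cl:align}. This contradicts Theorem~\ref{th:aligned}.
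\end{IEEEproof}

Finally, the deck may be replaced by random short reads. Suppose that each read keeps every symbol of a binary sequence independently with probability $q\geq k/n$. Then $\exp(O(k\log n))$ independent reads determine the $k$-deck with high probability~\cite[Thm.~16]{KMMP}. Combining this with Corollary~\ref{cor:edit}, we obtain the following.

\begin{corollary}
Let $\bfx$ be binary, let $\bfz$ be as in Corollary~\ref{cor:edit}, and suppose that $k=\lceil2C\,t(4t+1)\log^2n\rceil\leq n$. For every $q\geq k/n$, the sequence $\bfx$ can be recovered with high probability from $\bfz$ and $\exp(O(t^2\log^3n))$ independent reads.
\end{corollary}

For constant $q$, fewer reads are known to suffice~\cite{SB21}, and quasipolynomially many suffice even without $\bfz$~\cite{BVW}. The corollary addresses the opposite regime: for polylogarithmic $t$, it allows reads of polylogarithmic expected length.

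\end{document}
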